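\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\fac}{factor}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\K}{K}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Ritz-dependent filters and the optimal convergence factor\\ of FEAST with prescribed poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
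With $m$ factorizations and $2m$ shifted solves per column and iteration, the Zolotarev filter of G\"uttel, Polizzi, Tang, and Viaud gives the FEAST eigensolver for Hermitian definite pencils a worst-case convergence factor of about $2\rho^m$, where $\rho<1$ depends on the gap parameter $G$. No real filter of this degree that is shared by all columns does better than $\rho^{2m}$. We pass this limit by letting each Ritz vector, after an initial phase, spend all its solves at the pole nearest to its Ritz value. For the same numbers of factorizations and solves, explicit real poles give the asymptotic factor $\tanh^{2m}(\artanh(G^2)/(2m))$, which decays faster than geometrically in $m$. The error bound is global and holds in exact arithmetic. It assumes that the initial subspace covers the eigenvectors with eigenvalues in $(-1/G,1/G)$ and that no pole is an eigenvalue, but it needs no separation between eigenvalues. For poles fixed in advance we prove a matching worst-case lower bound, valid for adaptive and randomized methods. The price of the improvement is that the solves for one column are sequential.
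\end{abstract}

\section{Introduction}

The FEAST method \cite{Pol09} computes the eigenpairs of
\[
 A\mathbf x=\lambda B\mathbf x,\qquad A=A^*,\quad B=B^*>0,\quad A,B\in\C^{N\times N},
\]
whose eigenvalues lie in a given interval. It is a subspace iteration with a rational function $r(M)$ of $M=B^{-1}A$, called the filter \cite{TP14}. Its main costs are the factorizations of $zB-A$ at the poles $z$ of $r$, which are computed once, and the solves with these factorizations, which recur in every iteration.

G\"uttel, Polizzi, Tang, and Viaud \cite{GPTV} took for $r$ Zolotarev's best approximant to an indicator function. Suppose that the wanted eigenvalues lie in $[-G,G]$, where $0<G<1$, and that the search space accommodates all eigenvalues in $(-G^{-1},G^{-1})$. They showed that $m$ conjugate pairs of poles give a convergence factor of at most $2\rho^m/(1-2\rho^m)$, with $\rho=\rho(G)$ as in \eqref{eq:rho} below. Later work has produced least-squares filters with repeated poles \cite{XS16}, compositions of Zolotarev functions \cite{LY17}, filters with real poles \cite{AT15}, and Chebyshev polynomials of resolvents \cite{Mur22}. Kollnig, Bientinesi, and Di Napoli \cite{KBD21} minimized the worst-case factor numerically and obtained smaller values than those of \cite{GPTV}. All these constructions apply one filter to the whole search space. They are therefore limited by Zolotarev's third problem \cite{Gon69,IT95}, which excludes a factor below $\rho^{2m}$ for degree $2m$.

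In this paper we let the filter depend on the column. After an initial phase with a common filter, each Ritz vector is multiplied by a Chebyshev polynomial of a function that involves only the pole nearest to its Ritz value, in a hyperbolic sense. We prove that the span of the resulting vectors converges as if the \emph{pointwise maximum} of these filters had been applied (Theorem~\ref{thm:main}). The hypotheses are those of \cite{GPTV}, and the bound is uniform over all spectra that satisfy them. With $m$ factorizations and per $2m$ solves for each column, the asymptotic convergence factor for the best choice of poles is
\begin{equation}\label{eq:best}
 \tanh^{2m}\Big(\frac{\tau}{2m}\Big)<\Big(\frac{\tau}{2m}\Big)^{2m},\qquad \tau:=\artanh(G^2).
\end{equation}
This is smaller than the factor of \cite{GPTV} for all $m$ and $G$, and smaller than $\rho^{2m}$ whenever $m\ge\tau/(2\rho)$. For $G=0.998$ and $m=9$ it equals about $1.5\times10^{-14}$, whereas \cite{GPTV} has $5.8\times10^{-3}$. We also show that, for any poles fixed in advance, no method has a smaller asymptotic worst-case factor per solve (Corollary~\ref{cor:minimax}). All results refer to exact arithmetic.

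Using different shifts for different vectors is an old idea. It underlies spectrum slicing \cite{GLS94} and the Grassmann--Rayleigh quotient iteration \cite{AMSV02}, and the ChASE library \cite{WSD18} adapts the degree of a polynomial filter to each vector. The closest analysis we know is that of parallel orbital updating by Dai, Li, Yang, and Zhou \cite{DLYZ24}. There one shift is attached to each eigenvalue cluster, and the clusters must be narrow compared with the gaps between them. Kressner, Liu, Roman, Shao, and Shao \cite{KLRSS26} prove local convergence of Ritz-dependent filters for simple eigenvalues of nonlinear problems, with a factor proportional to the quadrature error. Our contributions are the global bound without separation assumptions, the exact factor, and its optimality.

The paper is organized as follows. Section~\ref{sec:feast} recalls what a common filter can achieve, and Section~\ref{sec:filters} constructs the filters attached to a single pole. The new method and its convergence are the subject of Section~\ref{sec:method}. Section~\ref{sec:lower} contains the lower bound. In Section~\ref{sec:comp} we optimize the poles and compare the resulting factors.

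\section{The FEAST method with a common filter}\label{sec:feast}

Let $(\lambda_j,\mathbf x_j)$ be the eigenpairs of $M$, with $B$-orthonormal eigenvectors. Norms, orthogonality, and projectors refer to the $B$-inner product. In proofs we take $B=I$, as the substitution $\mathbf v\mapsto B^{1/2}\mathbf v$ allows. A \emph{solve} is the application of $(z-M)^{-1}=(zB-A)^{-1}B$ to one vector. Since $\bar zB-A=(zB-A)^*$, one factorization serves both $z$ and $\bar z$. We put
\[
 J=(-G^{-1},G^{-1}),\qquad F=\mathbb R\setminus J,
\]
and number the eigenvalues so that $\lambda_1,\dots,\lambda_\nu$ are those in $J$. The initial block is $Y_0\in\C^{N\times n}$.

\begin{assumption}\label{ass}
No pole is an eigenvalue of $M$. There are $\mathbf e_1,\dots,\mathbf e_\nu\in\spann\{\mathbf x_{\nu+1},\dots,\mathbf x_N\}$ with
\[
 \mathbf x_j+\mathbf e_j\in\spann(Y_0)\quad(j\le\nu),\qquad \sum_{j\le\nu}\|\mathbf e_j\|^2\le\alpha^2 .
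\]
\end{assumption}

Such vectors exist, for some finite $\alpha$, exactly when $[\mathbf x_1,\dots,\mathbf x_\nu]^*BY_0$ has full row rank. This follows from the hypotheses of \cite[Thm.~2.2 and \S5]{GPTV}, and it holds almost surely for a Gaussian $Y_0$ with $n\ge\nu$. The method below does not need to know $\nu$ or $\alpha$.

After $k$ iterations the search space of FEAST is $\spann(r(M)^kY_0)$. It contains $r(M)^k(\mathbf x_j+\mathbf e_j)$. Hence its projector $P_k$ satisfies, for $|\lambda_j|\le G$,
\begin{equation}\label{eq:old}
 \|(I-P_k)\mathbf x_j\|\le\alpha\fac(r)^k,\qquad
 \fac(r):=\frac{\sup_F|r|}{\min_{[-G,G]}|r|}.
\end{equation}
Let $E_m'$ be the least uniform error with which a real rational function of type $(2m,2m)$ can approximate $1$ on $[-G,G]$ and $0$ on $F$. By \cite[Cor.~4.2 and \S5]{GPTV}, the Zolotarev filter attains this error, its factor is $E_m'/(1-E_m')$, and
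\begin{equation}\label{eq:rho}
 \frac{2\rho^m}{1+\rho^m}\le E_m'\le2\rho^m,\qquad
 \rho=\exp\Big(-\frac{\pi\K(\sqrt{1-G^4})}{2\K(G^2)}\Big).
\end{equation}
Here $\K$ is the complete elliptic integral as a function of the modulus. The next statement is classical \cite{Gon69,IT95}, and we include the short argument.

\begin{proposition}\label{prop:barrier}
Every real rational function $r\not\equiv0$ of degree at most $2m$ has $\fac(r)\ge\rho^{2m}$.
\end{proposition}

\begin{proof}
Suppose that $\fac(r)=t^2$ with $0<t<1$. Scale $r$ so that $|r|\le t$ on $F$ and $|r|\ge1/t$ on $[-G,G]$. Then
\[
 \frac12+\frac12\,\frac{1-t^2}{1+t^2}\,\frac{r-1}{r+1}
\]
differs from $1$ on $[-G,G]$, and from $0$ on $F$, by at most $t/(1+t^2)$. Hence $t\ge E'_m\ge\rho^m$.
\end{proof}

Applied with degree $2mk$, the proposition also covers common filters that are accelerated or changed between iterations, whatever the number of factorizations.

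\section{Filters attached to a single pole}\label{sec:filters}

The substitution $Gz=\tanh u$ maps the strip $|\operatorname{Im}u|<\pi/2$ conformally onto $\Omega=\C\setminus F$. The interval $[-G,G]$ corresponds to $[-\tau,\tau]$. The variable $w=\tanh(u/2)$ ranges over the unit disk, and $Gz=2w/(1+w^2)$. For $x\in J$ and $z\in\Omega$ write $Gx=\tanh u$ and $Gz=\tanh(a+\ii b)$, and define
\[
 q_z(x)=\bigg|\frac{w(x)-w(z)}{1-\overline{w(z)}\,w(x)}\bigg|\in[0,1).
\]
This is the pseudo-hyperbolic distance in $\Omega$, so $-\log q_z$ is the Green function with pole $z$. By the addition formulas it equals $|\sinh\frac{u-a-\ii b}2|\,/\,|\cosh\frac{u-a+\ii b}2|$, that is,
\begin{equation}\label{eq:q}
 q_z(x)^2=\frac{\cosh(u-a)-\cos b}{\cosh(u-a)+\cos b}.
\end{equation}
We attach to $z$ the real rational function
\[
 \psi_z(x)=\frac{(\cosh a-Gx\sinh a)^2+(1-G^2x^2)\cos^2b}{(\cosh a-Gx\sinh a)^2-(1-G^2x^2)\cos^2b},
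\]
and we denote by $T_k$ the Chebyshev polynomial of the first kind.

\begin{lemma}\label{lem:psi}
The function $\psi_z$ has degree two and poles $z,\bar z$ (a double pole if $z$ is real). It satisfies $|\psi_z|\le1$ on $F$, $\psi_z(\pm G^{-1})=1$, and
\begin{equation}\label{eq:cheb}
 T_k(\psi_z(x))=\tfrac12\big(q_z(x)^{2k}+q_z(x)^{-2k}\big)\qquad(x\in J).
\end{equation}
\end{lemma}

\begin{proof}
The statements on $F$ follow from $1-G^2x^2\le0$. For $x\in\Omega$ we have $(\cosh a-Gx\sinh a)^2=(1-G^2x^2)\cosh^2(u-a)$, so
\[
 \psi_z(x)=\frac{\cosh^2(u-a)+\cos^2b}{\cosh^2(u-a)-\cos^2b}.
\]
This has poles at $u=a\pm\ii b$. By \eqref{eq:q} it equals $\frac12(q_z^2+q_z^{-2})$ on $J$, which gives \eqref{eq:cheb}.
\end{proof}

Thus $\psi_z(M)$ is applied to a vector with two solves and one factorization. If the data are real and $z$ is not, one complex solve suffices, as in \cite{GPTV}.

Now fix a set $\Xi=\{z_1,\dots,z_m\}\subset\Omega$ of distinct poles with $\operatorname{Im}z_i\ge0$. Write $\psi_i=\psi_{z_i}$, and define on $J$
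\[
 q(x)=\min_iq_{z_i}(x),\qquad \psi(x)=\max_i\psi_i(x),\qquad q_\Xi=\max_{|x|\le G}q(x)\in(0,1).
\]
Then \eqref{eq:cheb} also holds for the pair $\psi,q$. For $\theta\in J$ let $i(\theta)$ be an index that minimizes $q_{z_i}(\theta)$; we call $z_{i(\theta)}$ a \emph{nearest pole}. For $\theta\in F$ the index $i(\theta)$ is arbitrary. The following lemma bounds the loss from selecting the pole by $\theta$ when the eigenvalue is $\lambda$.

\begin{lemma}\label{lem:lip}
There is a constant $L$, depending only on $G$ and $\Xi$, such that
\begin{equation}\label{eq:lip}
 0\le1-\frac{T_k(\psi_{i(\theta)}(\lambda))}{T_k(\psi(\lambda))}\le Lk^2|\lambda-\theta|
\end{equation}
for all $\lambda\in J\setminus\Xi$, $\theta\in\mathbb R$, and $k\ge1$. Moreover, for each such $\lambda$ there is $\Delta>0$ such that $\psi_{i(\theta)}(\lambda)=\psi(\lambda)$ whenever $|\lambda-\theta|<\Delta$.
\end{lemma}

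\begin{proof}
Let $m\ge2$, since the case $m=1$ is trivial. The rational functions $\chi_i=1/\psi_i$ take values in $[0,1]$ on $\bar J$, so they have a common Lipschitz constant $L_1$ there. No two of them vanish at the same point. Therefore
\[
 \sigma=\min_{i\ne l}\,\min_{\bar J}\,\max(\chi_i,\chi_l)>0.
\]
Let $\theta'$ be the point of $\bar J$ closest to $\theta$, and let $i=i(\theta)$ and $l=i(\lambda)$. We may assume $i\ne l$, and then $\chi_i(\lambda)\ge\sigma$. Also $\chi_i(\theta')\le\chi_l(\theta')$; at the endpoints of $J$ this holds because all $\chi_i$ equal $1$. Hence
\[
 1-\frac{\psi_i(\lambda)}{\psi(\lambda)}=\frac{\chi_i(\lambda)-\chi_l(\lambda)}{\chi_i(\lambda)}\le\frac{2L_1}{\sigma}|\lambda-\theta| .
\]
For $y=\cosh t>1$ we have $yT_k'(y)/T_k(y)=k\tanh(kt)/\tanh t\le k^2$. So for $1\le y\le y'$,
\[
 T_k(y)/T_k(y')\ge(y/y')^{k^2}\ge1-k^2(1-y/y').
\]
This proves \eqref{eq:lip} with $L=2L_1/\sigma$. The last statement holds because, by continuity, an index that does not minimize $\chi_i(\lambda)$ does not minimize $\chi_i(\theta)$ for $\theta$ near $\lambda$.
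\end{proof}

\section{A method based on Ritz-dependent filters}\label{sec:method}

Let $r_0=\psi_1\psi_2\cdots\psi_m$. Then $|r_0|\le1$ on $F$ and $r_0\ge\psi>1$ on $J$. Given integers $k_0,k_1\ge1$, the method consists of the following steps.

\begin{enumerate}
\item Compute $V:=T_{k_0}(r_0(M))\,(z_1-M)^{-1}(\bar z_1-M)^{-1}Y_0$.
\item Compute the Ritz values $\theta_l$ and orthonormal Ritz vectors $\mathbf y_l$ of $(A,B)$ in $\spann(V)$.
\item Form the matrix $Z$ with columns $T_{mk_1}\big(\psi_{i(\theta_l)}(M)\big)\,\mathbf y_l$.
\item Return $\spann(Z)$ as the search space for the final Rayleigh--Ritz step.
\end{enumerate}

The Chebyshev polynomials are applied by their three-term recurrence, which stores $O(n)$ vectors. The method uses $m$ factorizations and at most $2m(k_0+k_1)+2$ solves per column. This is no more than $k_0+k_1+1$ iterations of FEAST with $m$ pairs of poles. The two extra solves in Step~1 make our bounds independent of $\|M\|$.

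Some Ritz vectors may be spurious, and others may mix eigenvectors that belong to different poles. The columns assigned to one pole therefore need not converge to the eigenvectors nearest to that pole. The next lemma treats all columns together. Its point is that, after the component along $\mathbf x_j$ is divided by the \emph{largest} filter value at $\lambda_j$, no filter amplifies anything, however high its degree.

\begin{lemma}\label{lem:env}
Let $(\theta_l,\mathbf y_l)$ be the orthonormal Ritz pairs of a subspace $\mathcal V$. Let $f_1,\dots,f_m$ be real functions on the spectrum of $M$, and put $f=\max_if_i$. Let $Z$ have the columns $f_{i_l}(M)\mathbf y_l$, where $i_l\in\{1,\dots,m\}$. Suppose that a nonempty index set $S$ and numbers $\beta,\gamma\ge0$ satisfy the following conditions.
\begin{itemize}
\item[(i)] For $j\notin S$ and all $i$, $|f_i(\lambda_j)|\le\beta$.
\item[(ii)] For $j\in S$ and all $i,l$, $f_i(\lambda_j)>0$ and $1-f_{i_l}(\lambda_j)/f(\lambda_j)\le\gamma|\lambda_j-\theta_l|$.
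\item[(iii)] For $j\in S$ there are vectors $\mathbf w_j\perp\spann\{\mathbf x_{j'}:j'\in S\}$ with $\mathbf x_j+\mathbf w_j\in\mathcal V$ and
\[
 \Big(\sum_{j\in S}\|\mathbf w_j\|^2\Big)^{1/2}+\gamma\Big(\sum_{j\in S}\|(M-\lambda_j)\mathbf w_j\|^2\Big)^{1/2}\le\frac12 .
\]
\end{itemize}
Then the projector $P$ onto $\spann(Z)$ satisfies $\|(I-P)\mathbf x_j\|\le2\sqrt m\,\beta/f(\lambda_j)$ for all $j\in S$.
\end{lemma}

\begin{proof}
Let $X$ and $W$ have the columns $\mathbf x_j$ and $\mathbf w_j$ with $j\in S$, and let $Y$ have the columns $\mathbf y_l$. Let $\Lambda$ and $\Theta$ be the corresponding diagonal matrices of eigenvalues and Ritz values. Put $C=(X+W)^*Y$. Since $X+W=YC^*$, we have $CC^*=I+W^*W\ge I$ and $(X+W)^*MY=C\Theta$. The second identity gives
\begin{equation}\label{eq:sylv}
 \Lambda C-C\Theta=(W\Lambda-MW)^*Y .
\end{equation}
Define $Q_{jl}=f_{i_l}(\lambda_j)/f(\lambda_j)\in(0,1]$ and $D=Q\circ(X^*Y)$, where $\circ$ is the entrywise product. Then $X^*Z=f(\Lambda)D$ and
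\[
 C_{jl}-D_{jl}=(1-Q_{jl})\,C_{jl}+Q_{jl}\,(W^*Y)_{jl}.
\]
By (ii), \eqref{eq:sylv}, and (iii), in the Frobenius norm,
\[
 \|C-D\|_F\le\gamma\|\Lambda C-C\Theta\|_F+\|W\|_F\le\tfrac12 .
\]
Hence $DD^*\ge\frac14I$.

Given $j\in S$, we can therefore choose $\mathbf c$ with $\|\mathbf c\|_2\le2$ such that $D\mathbf c$ is the coordinate vector with index $j$. Split $\mathbf c=\sum_i\mathbf c^{(i)}$, where $\mathbf c^{(i)}$ retains the entries with $i_l=i$. Then
\[
 Z\mathbf c=f(\lambda_j)\,\mathbf x_j+\sum_{i=1}^m(I-XX^*)f_i(M)Y\mathbf c^{(i)} .
\]
By (i) the sum has norm at most $\beta\sum_i\|\mathbf c^{(i)}\|_2\le2\sqrt m\,\beta$. Division by $f(\lambda_j)$ proves the claim.
\end{proof}

We can now state the main convergence result, which takes the place of \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $P$ be the projector onto the space returned by Steps 1--4. There is a constant $c_1$, depending only on $G$ and $\Xi$, such that with $H=2+c_1\alpha k_1^2$,
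\begin{equation}\label{eq:main}
 \|(I-P)\mathbf x_j\|\le4\sqrt m\,\Big(H^{1/k_0}\,q(\lambda_j)^2\Big)^{mk_1}
 \qquad\text{for all }j\le\nu\text{ and }k_0,k_1\ge1 .
\end{equation}
Moreover, there is $k_*$, depending on $M$, $\alpha$, $G$, and $\Xi$, such that
\begin{equation}\label{eq:main2}
 \|(I-P)\mathbf x_j\|\le4\sqrt m\;q(\lambda_j)^{2mk_1}
 \qquad\text{for all }j\le\nu,\ k_0\ge k_*,\text{ and }k_1\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Since $z_1\notin F$, the constant
\[
 c_0=\sup_{\lambda\in J,\ t\in F}\,(1+|t-\lambda|)\,\frac{|z_1-\lambda|^2}{|z_1-t|^2}
\]
is finite. Apply the matrix function of Step~1 to $\mathbf x_j+\mathbf e_j$ and divide by its value at $\lambda_j$. This gives a vector $\mathbf x_j+\mathbf w_j\in\spann(V)$ with $\mathbf w_j\in\spann\{\mathbf x_{\nu+1},\dots,\mathbf x_N\}$. We have $|T_{k_0}(r_0)|\le1$ on $F$ and $T_{k_0}(r_0)\ge T_{k_0}(\psi)\ge\frac12q^{-2k_0}$ on $J$. Hence
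\begin{equation}\label{eq:warm}
 \max\big\{\|\mathbf w_j\|,\ \|(M-\lambda_j)\mathbf w_j\|\big\}\le2c_0\,q(\lambda_j)^{2k_0}\|\mathbf e_j\|\qquad(j\le\nu).
\end{equation}
We use Lemma~\ref{lem:env} with $f_i=T_{mk_1}(\psi_i)$ and $i_l=i(\theta_l)$. By \eqref{eq:cheb},
\begin{equation}\label{eq:fq}
 \tfrac12q^{-2mk_1}\le f\le q^{-2mk_1}\qquad\text{on }J.
\end{equation}

To prove \eqref{eq:main}, set $c_1=4c_0(1+Lm^2)$ and
\[
 S=\{j\le\nu:q(\lambda_j)^{2k_0}\le1/H\},\qquad \beta=H^{mk_1/k_0},\qquad \gamma=Lm^2k_1^2 .
\]
For $j\le\nu$ outside $S$ the right-hand side of \eqref{eq:main} exceeds $1$, so we only need to treat $j\in S$. Condition (i) holds for $j>\nu$ because $|f_i|\le1\le\beta$ on $F$. It holds for the other $j\notin S$ by \eqref{eq:fq}. Condition (ii) is \eqref{eq:lip}. By \eqref{eq:warm}, the left-hand side in (iii) is at most $2c_0\alpha(1+\gamma)/H\le\frac12$. The lemma and \eqref{eq:fq} now give \eqref{eq:main}.

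To prove \eqref{eq:main2}, choose one number $\Delta$ from Lemma~\ref{lem:lip} that works for all of $\lambda_1,\dots,\lambda_\nu$. Take $S=\{1,\dots,\nu\}$, $\beta=1$, and $\gamma=1/\Delta$. The left-hand side in (ii) vanishes if $|\lambda_j-\theta_l|<\Delta$, and it never exceeds $1$, so (ii) holds. By \eqref{eq:warm}, condition (iii) holds as soon as
\[
 4c_0\alpha(1+1/\Delta)\max_{j\le\nu}q(\lambda_j)^{2k_0}\le1 .
\]
This is true for all large $k_0$ and does not involve $k_1$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let Assumption~\ref{ass} hold. For $k\ge4$ put $k_0=\lceil\sqrt k\,\rceil$ and $k_1=k-k_0-1$. Then the method uses at most $2mk$ solves per column, and
\[
 \|(I-P)\mathbf x_j\|\le q_\Xi^{\,2mk}\,\exp\big(O(\sqrt k\log k)\big)\qquad\text{whenever }|\lambda_j|\le G.
\]
The implied constant depends only on $G$, $\Xi$, and $\alpha$.
\end{corollary}

\begin{proof}
The bound \eqref{eq:main} is at most $4\sqrt m\,H^{m\sqrt k}\,q_\Xi^{-2m(k_0+1)}\,q_\Xi^{2mk}$.
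\end{proof}

One may prefer to perform a Rayleigh--Ritz step in every iteration, as FEAST does. Define the \emph{restarted iteration} by
\[
 \mathcal V_{k+1}=\spann\big\{T_m(\psi_{i(\theta_l)}(M))\,\mathbf y_l\big\},
\]
where $(\theta_l,\mathbf y_l)$ are the Ritz pairs of $\mathcal V_k$. It costs $2m$ solves per column and iteration. The next theorem, which is local, shows that restarting costs at most a factor $2$ per iteration.

\begin{theorem}\label{thm:restart}
Fix a pencil for which no pole is an eigenvalue. There are $c,\delta_0>0$ with the following property. If $\dim\mathcal V_0=\nu$ and the projector $P_0$ onto $\mathcal V_0$ satisfies $\sum_{j\le\nu}\|(I-P_0)\mathbf x_j\|^2\le\delta_0^2$, then the projectors $P_k$ onto $\mathcal V_k$ satisfy
\[
 \|(I-P_k)\mathbf x_j\|\le c\,\bigg(\frac{2q(\lambda_j)^{2m}}{1+q(\lambda_j)^{4m}}\bigg)^k\qquad(j\le\nu,\ k\ge0).
\]
\end{theorem}

\begin{proof}
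Put $f=T_m(\psi)$, so that the claimed bound is $c\,f(\lambda_j)^{-k}$ and $f(\lambda_j)>1$. Consider one step, from a space of dimension $\nu$ with projector $P$ to the next space with projector $P'$. For each distinct eigenvalue $\lambda\in J$ let $X_\lambda$ be an orthonormal basis of its eigenspace, and put
\[
 \epsilon_\lambda=\|(I-P)X_\lambda\|_F,\qquad \delta^2=\sum_\lambda\epsilon_\lambda^2 .
\]
Define $\epsilon_\lambda'$ and $\delta'$ in the same way from $P'$. Implied constants depend only on $M$, $G$, and $\Xi$, and $\delta$ is assumed small.

The current space has an orthonormal basis within $O(\delta)$ of $[\mathbf x_1,\dots,\mathbf x_\nu]$. Hence $\|(I-P)MP\|=O(\delta)$, and the Ritz values can be paired with $\lambda_1,\dots,\lambda_\nu$ up to $O(\delta)$. Let $Y_\lambda$ contain the Ritz vectors paired with $\lambda$. For every other Ritz vector, as in the standard analysis of Ritz vectors \cite{Saa11},
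\[
 (\lambda-\theta_l)X_\lambda^*\mathbf y_l=X_\lambda^*(I-P)M\mathbf y_l=O(\delta\epsilon_\lambda).
\]
Write $Y_\lambda=X_\lambda C+W$ with $X_\lambda^*W=0$. The matrix $C$ is square, so $\|W\|_F^2$ equals $\epsilon_\lambda^2$ plus the sum of $\|X_\lambda^*\mathbf y_l\|^2$ over the other Ritz vectors. Thus $\|W\|_F\le(1+O(\delta))\epsilon_\lambda$, and $C^*C=I-W^*W$ gives $\|C^{-1}\|_2=1+O(\delta)$.

By the last statement of Lemma~\ref{lem:lip}, every filter applied to a column of $Y_\lambda$ has the value $f(\lambda)$ at $\lambda$. The filtered block is therefore $f(\lambda)X_\lambda C+W_1+W_2$. Here $W_1$ has its columns in $\spann\{\mathbf x_1,\dots,\mathbf x_\nu\}$ and $\|W_1\|_F=O(\epsilon_\lambda)$. The part $W_2$ belongs to the eigenvalues in $F$, so $\|W_2\|_F\le\|W\|_F$. Since $I-P'$ annihilates the filtered block,
\[
 f(\lambda)\,\epsilon_\lambda'\le\|C^{-1}\|_2\big(\delta'\|W_1\|_F+\|W\|_F\big)\le\big(1+O(\delta+\delta')\big)\epsilon_\lambda .
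\]
The trivial bound $\delta'\le\sqrt\nu$ first gives $\delta'=O(\delta)$. It follows that $\epsilon'_\lambda\le(1+O(\delta))\epsilon_\lambda/f(\lambda)$. In particular $\delta'<1$, so the new space again has dimension $\nu$. For small $\delta_0$ the successive values of $\delta$ decrease geometrically, and the product of all factors $1+O(\delta)$ is bounded.
\end{proof}

\begin{remark}
Under Assumption~\ref{ass}, Step~1 with a sufficiently large $k_0$ provides a suitable $\mathcal V_0$. Take the Ritz vectors of $r_0(M)$ in $\spann(V)$ whose Ritz values exceed $1$; this resembles the eigenvalue count in \cite{TP14}. The matrix $r_0(M)$ has exactly $\nu$ eigenvalues above $1$, so by interlacing there are at most $\nu$ such vectors. By \eqref{eq:warm} the $\nu$ largest Ritz values tend to these eigenvalues as $k_0\to\infty$. Since the remaining eigenvalues are at most $1$, the associated Ritz space tends to $\spann\{\mathbf x_1,\dots,\mathbf x_\nu\}$.
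\end{remark}

\section{A matching lower bound}\label{sec:lower}

We now show that $q_\Xi$ cannot be improved. It suffices to consider $B=I$. In this section poles may also lie in $F$, in which case we set $q_z\equiv1$.

A \emph{solver with budget $p$} receives $Y_0$ and returns a subspace. It accesses $M$ only through at most $p$ solves at points of $\Xi\cup\overline\Xi$ and through products $\mathbf v\mapsto M\mathbf v$. Its vectors are arbitrary, and all its choices may be adaptive and random. We require only that the number of operations plus the dimension of the output be at most some number $s$ that does not depend on $N$. Both FEAST and the method of Section~\ref{sec:method} are solvers in this sense.

Fix $n,p,s$ and $\lambda\in J\setminus\Xi$, and abbreviate $q=q(\lambda)$. Let $\mathcal R$ be the set of functions
\[
 r(x)=\frac{h(x)}{(\xi_1-x)\cdots(\xi_{p'}-x)},\qquad p'\le p,\quad \xi_l\in\Xi\cup\overline\Xi,
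\]
where $h$ is a polynomial of degree at most $s$. The first lemma is a discrete inequality of Bernstein--Walsh type.

\begin{lemma}\label{lem:measure}
There are points $t_1,\dots,t_d\in F\setminus\Xi$ and weights $\omega_l>0$ with sum $1$ such that, for all $r\in\mathcal R$,
\begin{equation}\label{eq:disc}
 \sum_l\omega_l|r(t_l)|^{2/n}\ge\tfrac12q^{2p/n}|r(\lambda)|^{2/n},
 \qquad
 \sum_l\omega_l|r(t_l)|^{2}\ge2^{-n}q^{2p}|r(\lambda)|^{2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ map the unit disk conformally onto $\Omega$ with $\varphi(0)=\lambda$. By Section~\ref{sec:filters}, $\varphi$ is rational and $|\varphi^{-1}(z)|=q_z(\lambda)=q_{\bar z}(\lambda)$ for $z\in\Omega$. Let $\omega$ be the image under $\varphi$ of normalized arc length on the unit circle. This is a probability measure on $F$ without atoms. The rational function $r\circ\varphi$ has at most $p$ poles in the open disk, each of modulus at least $q$. Jensen's formula gives $\int\log|r|\,d\omega\ge\log|r(\lambda)|+p\log q$. By convexity of the exponential,
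\begin{equation}\label{eq:cont}
 \int|r|^{2/n}\,d\omega\ge q^{2p/n}|r(\lambda)|^{2/n}.
\end{equation}

Choose finitely supported probability measures on $F\setminus\Xi$ that converge weakly to $\omega$. Suppose that for each of them some $r\in\mathcal R$ violates the first inequality in \eqref{eq:disc}. Along a subsequence these functions have the same denominator, and their normalized numerators converge to a nonzero polynomial. Let $r$ be the limit function. Integrating against continuous cutoffs with compact support in $F\setminus\Xi$, and letting the cutoffs increase to $1$, we obtain
\[
 0<\int|r|^{2/n}\,d\omega\le\tfrac12q^{2p/n}|r(\lambda)|^{2/n}.
\]
This contradicts \eqref{eq:cont}. So the first inequality holds for one of the measures. The second follows from it by convexity of $y\mapsto y^n$.
\end{proof}

The second lemma says that one solve adds only one pole to a determinant, whatever the size of the determinant. It is a form of the familiar bound on the poles of minors by the McMillan degree.

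\begin{lemma}\label{lem:det}
Let $\mathcal S_0$ be the space of constant functions with values in $\C^{n+s}$. For $1\le l\le s$ let $\mathcal S_l=\mathcal S_{l-1}+\C\,\phi_l\mathbf f_l$, where $\mathbf f_l\in\mathcal S_{l-1}$. Assume that each $\phi_l(x)$ is either $x$ or $(\xi-x)^{-1}$ with $\xi\in\Xi\cup\overline\Xi$, and that the latter case occurs at most $p$ times. Then every minor of a matrix with columns in $\mathcal S_s$ belongs to $\mathcal R$.
\end{lemma}

\begin{proof}
Let $\mathcal D_l$ be the linear span of all minors of matrices with columns in $\mathcal S_l$. Then $\mathcal D_0=\C$. Expand a minor multilinearly in its columns. Terms that contain $\phi_l\mathbf f_l$ twice vanish, so $\mathcal D_l\subset\mathcal D_{l-1}+\phi_l\mathcal D_{l-1}$. By induction, every element of $\mathcal D_l$ is a polynomial of degree at most $l$ divided by the product of the denominators of $\phi_1,\dots,\phi_l$.
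\end{proof}

To pass from arbitrary vectors to rational functions we reveal a random unitary matrix gradually. This technique is standard in lower bounds for matrix-vector products; see, e.g., \cite{SER18,DEM26,Sha26}.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\alpha>0$, and $\lambda\in J\setminus\Xi$. For every solver with budget $p$ there are a Hermitian matrix $M$ and a block $Y_0$ with $n$ columns that satisfy Assumption~\ref{ass} and have the following properties. The only eigenvalue of $M$ in $J$ is $\lambda$, with multiplicity $n$. If $X$ is an orthonormal basis of its eigenspace and $P$ projects onto the returned space, then with probability at least $0.9$ the angle $\vartheta=\arcsin\|(I-P)X\|_2$ satisfies
\[
 \tan\vartheta\ge\frac{\alpha}{4\sqrt n}\;q(\lambda)^{p/n}.
\]
\end{theorem}

\begin{proof}
Take $t_l,\omega_l$ from Lemma~\ref{lem:measure}, put $\alpha'=\alpha/\sqrt n$, and let $N_0$ be large. Let $I_0$ consist of the first $n$ columns of $I_{N_0}$. With $N=n+dN_0$ define
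\[
 \widehat M=\begin{bmatrix}\lambda I_n\\&t_1I_{N_0}\\&&\ddots\\&&&t_dI_{N_0}\end{bmatrix},\qquad
 \widehat Y=\begin{bmatrix}I_n\\ \alpha'\sqrt{\omega_1}\,I_0\\ \vdots\\ \alpha'\sqrt{\omega_d}\,I_0\end{bmatrix},\qquad
 \Gamma=\begin{bmatrix}\Gamma_0\\ \Gamma_1\\ \vdots\\ \Gamma_d\end{bmatrix}.
\]
Here $\Gamma\in\C^{N\times s}$ has independent centered complex Gaussian entries of variance $1/N_0$. We run the solver on $M=U\widehat MU^*$ and $Y_0=U\widehat Y$, where $U$ is a Haar-distributed unitary matrix. Assumption~\ref{ass} holds for every $U$. We regard each basis vector of the output as the argument of one more product. After padding, there are exactly $s$ operations.

For a rational function $\mathbf f$ with values in $\C^{n+s}$ and no poles on the spectrum, define $\langle\mathbf f\rangle\in\C^N$ as follows. Its block for the eigenvalue $t\in\{\lambda,t_1,\dots,t_d\}$ is the corresponding block row of $[\widehat Y,\Gamma]$ multiplied by $\mathbf f(t)$. Then $\phi(\widehat M)\langle\mathbf f\rangle=\langle\phi\mathbf f\rangle$, and $\langle\mathcal S_0\rangle=\spann[\widehat Y,\Gamma]$.

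We claim that $U$ can be coupled with $\Gamma$ so that the output lies in $U\langle\mathcal S_s\rangle$, for spaces $\mathcal S_l$ as in Lemma~\ref{lem:det}. Condition on the random choices of the solver. Before operation $l$ we will have revealed $U$ on a subspace $\mathcal E\subset\langle\mathcal S_{l-1}\rangle$ such that $U\mathcal E$ contains all vectors the solver has seen, and we will have used only the first $l-1$ columns of $\Gamma$. Initially $\mathcal E=\spann(\widehat Y)$. Given the revealed data, $U$ is uniformly distributed among the unitary matrices with this restriction to $\mathcal E$.

Let the next operation be $\mathbf v\mapsto\phi_l(M)\mathbf v$, and let $\mathbf v'$ be the component of $\mathbf v$ orthogonal to $U\mathcal E$. If $\mathbf v'\neq0$, then $U^*\mathbf v'$ is uniformly distributed on a sphere in $\mathcal E^\perp$. We may therefore sample it as a positive multiple of the projection of the $l$th column of $\Gamma$ onto $\mathcal E^\perp$. In either case $U^*\mathbf v=\langle\mathbf f_l\rangle$ for some $\mathbf f_l\in\mathcal S_{l-1}$, and the result of the operation is $U\langle\phi_l\mathbf f_l\rangle$. We adjoin $\langle\mathbf f_l\rangle$ and $\langle\phi_l\mathbf f_l\rangle$ to $\mathcal E$ and reveal the image of the latter vector using independent randomness. This proves the claim.

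As $N_0\to\infty$, we have $\Gamma_0\to0$ and $[I_0,\Gamma_l]^*[I_0,\Gamma_l]\to I$ in probability. So for large $N_0$, with probability at least $0.9$,
\begin{equation}\label{eq:event}
 \|\Gamma_0\|_2\le\frac{q^p}{2^{(n+3)/2}\alpha},\qquad [I_0,\Gamma_l]^*[I_0,\Gamma_l]\ge\tfrac12I\quad(1\le l\le d).
\end{equation}
Assume \eqref{eq:event}. We may also assume $\tan\vartheta\le\alpha'$, since otherwise the asserted bound holds.

Take for $X$ the first $n$ columns of $U$. The matrix $U^*PX(X^*PX)^{-1}$ has top block $I_n$, and its remaining rows form a matrix of spectral norm $\tan\vartheta$. By the claim, its columns are represented by the columns of a rational matrix $\big[\begin{smallmatrix}\Phi\\ \Psi\end{smallmatrix}\big]$ with columns in $\mathcal S_s$, where $\Phi$ is $n\times n$. Hence $\Phi(\lambda)+\Gamma_0\Psi(\lambda)=I_n$ and, by \eqref{eq:event},
\begin{equation}\label{eq:frob}
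 n\tan^2\vartheta\ge\frac12\sum_{l=1}^d\Big(\alpha'^2\omega_l\|\Phi(t_l)\|_F^2+\|\Psi(t_l)\|_F^2\Big).
\end{equation}
By Lemma~\ref{lem:det}, the entries of $\Psi$ and the function $\det\Phi$ lie in $\mathcal R$. The second inequality in \eqref{eq:disc} and \eqref{eq:frob} give $\|\Psi(\lambda)\|_F^2\le2^{n+1}q^{-2p}\alpha^2$. Thus $\|\Gamma_0\Psi(\lambda)\|_2\le\frac12$ and $|\det\Phi(\lambda)|\ge2^{-n}$.

Finally, $\|\Phi\|_F^2\ge n|\det\Phi|^{2/n}$ by the inequality of arithmetic and geometric means. From \eqref{eq:frob} and the first inequality in \eqref{eq:disc} we get
\[
 \tan^2\vartheta\ge\frac{\alpha'^2}2\sum_l\omega_l|\det\Phi(t_l)|^{2/n}\ge\frac{\alpha'^2}{16}\,q^{2p/n}.
\]
This holds with probability at least $0.9$ over $U$ and the choices of the solver. Hence it holds with this probability for some fixed $U$.
\end{proof}

\begin{corollary}\label{cor:minimax}
Fix $G$, $n$, $\alpha>0$, and a set $\Xi\subset\Omega$ of $m$ poles. Let $\varepsilon_k$ be the infimum of all $\varepsilon$ for which some solver with budget $2mnk$ achieves
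\[
 \max_{|\lambda_j|\le G}\|(I-P)\mathbf x_j\|\le\varepsilon
\]
with probability at least $1/2$ on every Hermitian problem that satisfies Assumption~\ref{ass}. Then
\[
 \lim_{k\to\infty}\varepsilon_k^{1/k}=q_\Xi^{\,2m}.
\]
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For the lower bound apply Theorem~\ref{thm:lower} with $\lambda\in[-G,G]$ such that $q(\lambda)=q_\Xi$, and use $\max_j\|(I-P)\mathbf x_j\|\ge n^{-1/2}\sin\vartheta$.
\end{proof}

This is a worst-case statement for poles chosen in advance. It does not exclude faster convergence on particular spectra, or with new factorizations at adaptively chosen shifts.

\section{Choice of poles and comparison}\label{sec:comp}

It remains to evaluate $q_\Xi$. We consider the best poles and those of \cite{GPTV}.

\paragraph{Optimal poles.}
By \eqref{eq:q}, minimizing $q_\Xi$ amounts to covering an interval by $m$ intervals of equal length.

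\begin{proposition}\label{prop:opt}
Every set $\Xi$ of $m$ poles has $q_\Xi\ge\tanh(\tau/(2m))$, with strict inequality if no pole is real. Equality holds for
\begin{equation}\label{eq:poles}
 z_i=G^{-1}\tanh\Big(\frac{2i-1-m}{m}\,\tau\Big),\qquad i=1,\dots,m.
\end{equation}
\end{proposition}

\begin{proof}
Poles in $F$ have $q_z\equiv1$ and can be ignored. For the others, \eqref{eq:q} gives $q_z(x)\ge\tanh(|u-a|/2)$, with equality exactly when $b=0$. Given at most $m$ real numbers $a_i$, some $u\in[-\tau,\tau]$ has distance at least $\tau/m$ from all of them. For the choice \eqref{eq:poles}, every $u\in[-\tau,\tau]$ is within $\tau/m$ of some $a_i$.
\end{proof}

Together with Theorem~\ref{thm:lower} and Corollary~\ref{cor:upper}, this shows that \eqref{eq:best} is the optimal asymptotic factor for $m$ prescribed factorizations. The Zolotarev variant of FEAST is a solver with $m$ nonreal poles and satisfies \eqref{eq:old}. Its factor is therefore strictly larger than \eqref{eq:best} for all $m$ and $G$.

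\paragraph{Zolotarev poles.}
One can also keep the factorizations of \cite{GPTV}. Let $R=((1+G)/(1-G))^2$, $\kappa=\sqrt{1-R^{-2}}$, and $\K=\K(\kappa)$. By \cite[proof of Cor.~4.2]{GPTV}, the poles in the upper half-plane are
\begin{equation}\label{eq:zpoles}
 z_i=\frac{\ii y_i-\sqrt R}{\ii y_i+\sqrt R},\qquad y_i=\frac{\sn(s_i;\kappa)}{\cn(s_i;\kappa)},\qquad s_i=\frac{(2i-1)\K}{2m}.
\end{equation}

\begin{proposition}\label{prop:zolo}
For the poles \eqref{eq:zpoles},
\begin{equation}\label{eq:zbound}
 q_\Xi^{\,2m}\le\bigg(\frac{\sqrt2\cosh(\K/(4m))-1}{\sqrt2\cosh(\K/(4m))+1}\bigg)^m .
\end{equation}
In particular $q_\Xi^{\,2m}\le4^{-m}$ whenever $m\ge\K/2$.
\end{proposition}

\begin{proof}
Write $Gz_i=\tanh(a_i+\ii b_i)$. Then
\[
 e^{2(a_i+\ii b_i)}=\frac{1+Gz_i}{1-Gz_i}=\sqrt R\,\frac{1+\ii y_i}{R+\ii y_i}.
\]
Taking arguments gives $0<b_i<\pi/4$. Taking moduli, and using $\dn^2=\cn^2+R^{-2}\sn^2$, gives $a_i=g(s_i)$ with $g(s)=-\frac12\log(\sqrt R\,\dn s)$. On $[0,\K]$ the function $g$ increases from $-\artanh G$ to $\artanh G$, and $g'=\kappa^2\sn\cn/(2\dn)\le\frac12$. Since $\tau<\artanh G$, every $u\in[-\tau,\tau]$ is within $\K/(4m)$ of some $a_i$. Now use \eqref{eq:q} with $\cos b_i>1/\sqrt2$. The last statement follows from $\sqrt2\cosh\frac12<\frac53$.
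\end{proof}

As $G\to1$ we have $\K\sim\log(4R)$ and $\rho\to1$. The base $\rho$ of \cite{GPTV} is thus replaced by an absolute constant, with the same factorizations, once $m$ is of order $\log R$. Table~\ref{tab} lists the factors. Its last three columns are evaluations of the formulas above, not results of experiments.

\begin{table}[ht]
\centering
\caption{Asymptotic worst-case factors per $2m$ solves for each column. The third column is quoted from \cite[\S5]{GPTV}.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & & \multicolumn{2}{c|}{Common filter} & \multicolumn{2}{c|}{Ritz-dependent filters}\\
$G$ & $m$ & Zolotarev & limit $\rho^{2m}$ & bound \eqref{eq:zbound} & optimum \eqref{eq:best}\\ \hline\hline
0.98 & 9 & 4.5e-4 & 5.1e-8 & 3.6e-7 & 4.0e-18\\
 & 15 & 1.7e-6 & 7.0e-13 & 6.2e-12 & 2.4e-36\\ \hline
0.998 & 9 & 5.8e-3 & 8.4e-6 & 9.1e-7 & 1.5e-14\\
 & 15 & 1.2e-4 & 3.5e-9 & 1.2e-11 & 2.6e-30\\ \hline
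0.9998 & 9 & 2.3e-2 & 1.3e-4 & 2.7e-6 & 3.9e-12\\
 & 15 & 1.1e-3 & 3.2e-7 & 2.7e-11 & 3.0e-26\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The cost of the initial phase can be made explicit. Let $\tau\ge1$, take $m=\lceil\tau\rceil$, and use the poles \eqref{eq:poles}, so that $q_\Xi<\frac12$. Here $\chi_i=t^2/(2-t^2)$ with $t=\tanh(u-a_i)$, and $|dt/dx|\le e^{2\tau}$ on $J$. In the proof of Lemma~\ref{lem:lip} we therefore have $L_1\le4e^{2\tau}$ and $\sigma\ge\frac12\tanh^2\frac12$. Since $z_1$ has distance at least $e^{-2\tau}$ from $F$, also $c_0=O(e^{4\tau})$. Hence $c_1\le e^{O(\tau)}$.

For $0<\varepsilon<1$ choose $k_1=\lceil m^{-1}\log_2(4\sqrt m/\varepsilon)\rceil$ and $k_0=\lceil\log_2H\rceil$. Then \eqref{eq:main} is at most $\varepsilon$ for all $|\lambda_j|\le G$, and the number of solves per column is
\[
 O\big(\log(1/\varepsilon)+\tau^2+\tau\log(2+\alpha)\big)
\]
with an absolute constant. By Proposition~\ref{prop:barrier} and $\log(1/\rho)\sim\pi^2/(4\tau)$, a common filter with factor $\varepsilon$ needs a degree of order at least $\tau\log(1/\varepsilon)$. The gap and the accuracy thus enter our count as a sum instead of a product.
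\end{remark}

\begin{remark}
The factors depend only on $G$ and $m$. The argument of \cite{GPTV} for load balancing between search intervals therefore carries over to the asymptotic rate. The parallelism within one interval changes, however. In FEAST the $2m$ solves for a column are independent. In Step~3 they are sequential, while the columns remain independent, and the work at a pole is proportional to the number of columns assigned to it.
\end{remark}

\section*{Summary and future work}

For Hermitian definite pencils and poles fixed in advance, we have determined the best asymptotic worst-case convergence factor per solve. It is governed by the distance from a wanted eigenvalue to its nearest pole, and it is attained by choosing the filter for each Ritz vector separately. With $m$ optimal poles the factor $2\rho^m$ of the Zolotarev filter is replaced by $\tanh^{2m}(\tau/(2m))$.

We have not analyzed rounding errors. The basis $Z$ in Step~3 can be ill-conditioned when $k_1$ is large, and real poles can be close to eigenvalues. The restarted iteration with the poles \eqref{eq:zpoles} is the natural candidate for such an analysis. It is also open whether that iteration converges without an initial phase, and whether the subexponential term in Corollary~\ref{cor:upper} can be removed.

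\end{document}
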